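\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bm}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A second moment theorem for positively weighted sums of the Gaussian log-average periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study centred sums of the log-average periodogram with non-negative weights. For a zero mean Gaussian process, the Kolmogorov distance between the law of such a sum and its law under white noise is at most $\delta/2$, where $\delta$ is the relative excess of its variance over the white noise variance. For bins of bounded size, the distance has exact order $\min(1,\delta)$. If moreover $\delta$ is bounded, a variance correction reduces the error by a factor of Berry--Esseen order. The results hold at every sample size and for every covariance matrix, singular or not, under which no bin vanishes identically.
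\end{abstract}

\section{Introduction}

Inference for estimators built from the log-average periodogram usually relies on the distribution they would have under white noise. \citet{ephraim2005} and \citet{kk2023} described how dependence between frequencies changes the second-order statistics. This paper asks how much the second-order statistics reveal about the whole distribution.

Let $y_1,\dots,y_k$ be a zero mean Gaussian time series, and let $Y_1,\dots,Y_k$ be its spectral components under the discrete cosine transform (DCT I). Divide them into $T$ bins $\bm Y_1,\dots,\bm Y_T$ of adjacent frequencies, where bin $j$ has $m_j\le m$ components. The log-average periodogram and its centred weighted sums are
\[
Y_j^*=\log\bigl(|\bm Y_j|^2/m_j\bigr),\qquad S=\sum_{j=1}^T w_j\,(Y_j^*-EY_j^*).
\]
We take $w_j\ge0$. This covers smoothers of the log-spectrum with a non-negative kernel, and estimators of the innovation variance of the type introduced by \citet{davis1968} and \citet{hannan1977}.

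Central limit theorems for such sums are known under regularity conditions on the spectral density, see \citet{robinson1995}, \citet{moulines1999} and \citet{fay2002}. For smooth spectral densities, the model with independent components is also contiguous to the true one \citep{choudhuri2004} and asymptotically equivalent to it \citep{golubev2010}. \citet{kk2023} obtained an approximate formula for $\cov(Y_j^*,Y_l^*)$ when the spectral density is H\"older continuous and bounded away from zero and infinity. Their simulations suggest that using this covariance helps in short series. None of these results gives the size of the error in distribution, or the gain from a covariance correction.

General Gaussian results do not settle these questions either. The Gaussian product inequality of \citet{ouimet2026} compares the moment generating function of $\sum_j w_j\log|X_j|$ with the independent case, but only from one side. The quantitative Breuer--Major theorems of \citet{npy2019} and \citet{nnp2019} require a weak derivative in $L^4$, which the logarithm lacks, and yield the rate $T^{-1/2}$ for absolutely summable correlations.

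We show that, for non-negative weights and bounded bin sizes, the variance of $S$ alone determines the order of the error of the white noise approximation. We also bound the gain from correcting the variance. Neither smoothness, stationarity nor an invertible covariance matrix is needed. The proof places the characteristic function of $S$ in a finite system of linear differential equations whose flow is unitary. Systems of this kind for Gaussian integrals of products of powers go back to \citet{aomoto1982}, and their symmetry is familiar from the theory of hyperplane arrangements \citep{varchenko2011}. We derive the version needed here directly and estimate it uniformly in the dimension.

\section{Main result}

Let $(Y_1,\dots,Y_k)$ be Gaussian with zero mean and any positive semidefinite covariance matrix $\bm\Omega$, partitioned into blocks $\bm\Omega_{j,l}$ according to the bins. The DCT may therefore be replaced by any real linear transform, such as the real and imaginary parts of a tapered Fourier transform. We assume
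\begin{align*}
&\tr(\bm\Omega_{j,j})>0\quad\text{for } j=1,\dots,T,\tag{B1}\\
&w_1,\dots,w_T\ge0,\quad\text{not all zero}.\tag{B2}
\end{align*}
Assumption (B1) only ensures that the $Y_j^*$ are finite. Let $S_0$ be distributed as $S$ is for $\bm\Omega=\mathbb I$, that is, as a centred weighted sum of independent $\log\chi^2_{m_j}$ variables. With $\psi_1$ the trigamma function, the variances of $S$ and $S_0$ are
\[
s^2=\sum_{j,l}w_jw_l\cov(Y_j^*,Y_l^*),\qquad s_0^2=\sum_jw_j^2\,\psi_1(m_j/2).
\]
Define the excess variance $\Delta=s^2-s_0^2$ and its relative size $\delta=\Delta/s_0^2$. Let $\varphi,\varphi_0$ be the characteristic functions of $S,S_0$, and write $d_K(S,S_0)=\sup_x|P(S\le x)-P(S_0\le x)|$.

\begin{theorem}\label{thm1}
Under (B1) and (B2), $\Delta\ge0$ and
\begin{equation}\label{newman}
|\varphi(t)-\varphi_0(t)|\le \tfrac12\,t^2\Delta\,|\varphi_0(t)|,\qquad t\in\mathbb R.
\end{equation}
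Consequently, $S$ and $S_0$ have continuous densities $p$ and $p_0$, and
\begin{equation}\label{upper}
d_K(S,S_0)\le\frac{\sqrt2}{\pi}\,\delta\le\frac\delta2,\qquad s_0\sup_x|p(x)-p_0(x)|\le\frac4\pi\,\delta .
\end{equation}
The same holds if the spectral components are only conditionally Gaussian with zero mean, given a random $\bm\Omega$ that satisfies (B1) almost surely, provided the $Y_j^*$ have finite variances.
\end{theorem}

Letting $t\to0$ shows that the constant in (\ref{newman}) is sharp. Without the factor $|\varphi_0(t)|$, the bound has the form of the inequality of \citet{newman1980} for associated variables. No association is assumed here, and the extra factor is what makes (\ref{upper}) linear in $\delta$.

For the second result, let $\Pi_j$ be the orthogonal projection in $L^2(P)$ onto the linear span of the components of $\bm Y_j$, and put
\[
\Lambda=\Bigl\|\sum_j w_j\Pi_j\Bigr\|.
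\]
For independent bins, $\Lambda=\max_jw_j$, so that $\Lambda/s_0$ is of the usual Berry--Esseen order. Let $Z$ be standard normal and independent of $S_0$.

\begin{theorem}\label{thm2}
For Gaussian spectral components and under (B1) and (B2), there are constants $c,C>0$ depending only on $m$ such that
\begin{align}
d_K(S,S_0)&\ge c\min(1,\delta),\label{lower}\\
d_K(S,S_0+\sqrt\Delta\,Z)&\le C\,\delta(1+\delta)^3\,\Lambda/s_0,\label{corrected}\\
d_K(S/s,Z)&\le C\,(1+\delta)^4\,\Lambda/s_0.\label{be}
\end{align}
\end{theorem}

Thus, for bounded $m$, the white noise approximation is asymptotically correct if and only if it has asymptotically the right variance. If $\delta$ is also bounded, adding an independent normal variable with the missing variance multiplies the error by at most a constant times $\Lambda/s_0$.

\section{Derivation of the main result}

We discard bins of zero weight. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The theorems rest on the following statement for single frequencies.

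\begin{proposition}\label{prop}
Let $X\sim\mathcal N(0,R)$, where $R=[\rho_{jl}]$ is a $T\times T$ correlation matrix, possibly singular, and let $\beta_1,\dots,\beta_T>0$. Let $a$ be the matrix with zero diagonal and $a_{jl}=\sqrt{\beta_j\beta_l}\arcsin\rho_{jl}$ for $j\ne l$. Put
\[
G=\frac{E\prod_j|X_j|^{\ii\beta_j}}{\prod_jE|X_j|^{\ii\beta_j}},\qquad
\ell^2=\sum_{j<l}a_{jl}^2,\qquad
\lambda=\bigl\|[\sqrt{\beta_j\beta_l}\,\rho_{jl}]\bigr\|.
\]
Then $|G|\le1$ and, with an absolute constant $C$,
\begin{align}
|G-1|&\le\ell^2/2,\label{P1}\\
|G-e^{-\ell^2/2}|&\le C\lambda\ell^2(1+\ell)^6.\label{P2}
\end{align}
\end{proposition}

The denominator of $G$ is a product of values of the Gamma function and non-zero constants, so it does not vanish. The proposition is proved in the next two subsections, in which all constants are absolute.

\subsection{A unitary evolution}

Let $\theta_{jl}=\arcsin\rho_{jl}$. For $0\le\tau\le1$, let $R_\tau$ have unit diagonal and off-diagonal entries $\sin(\tau\theta_{jl})$. That this path consists of correlation matrices is known \citep{ageron2022}. Indeed, the power series of $\sin(\tau\arcsin x)$ gives
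\begin{gather*}
R_\tau=\sum_{q\ge0}c_q(\tau)R^{\circ(2q+1)}+c_\infty(\tau)\mathbb I,\\
c_q(\tau)=\frac{\tau\prod_{h=1}^q\{(2h-1)^2-\tau^2\}}{(2q+1)!},\qquad c_\infty(\tau)=1-\sin(\pi\tau/2),
\end{gather*}
where $\circ$ denotes entrywise powers. The coefficients are non-negative and sum to one. By the Schur product theorem, $R_\tau$ is positive definite for $\tau<1$. The logarithmic derivative of every coefficient lies between $-2/(1-\tau)$ and $1/\tau$.

For $\tau<1$, let $v_1,\dots,v_T$ be the columns of $R_\tau^{1/2}$, which are unit vectors. Set $B=R_\tau^{-1/2}R_\tau'R_\tau^{-1/2}$ and $\Gamma=\sum_j\beta_jv_jv_j^t$, where the prime denotes $d/d\tau$. Then
\begin{equation}\label{Bbound}
\|B\|\le\gamma:=\frac{2}{\tau(1-\tau)},\qquad \langle v_j,Bv_j\rangle=0,\qquad\|\Gamma\|\le\lambda .
\end{equation}
The last bound holds because entrywise multiplication by a correlation matrix does not increase the operator norm.

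For $A\subset\{1,\dots,T\}$, let $P_A$ be the projection onto the span of $\{v_j:j\in A\}$ and let $Q_A=\mathbb I-P_A$. For $l\notin A$, put $v_l^A=Q_Av_l/|Q_Av_l|$. Let $D_A$ be the principal minor of $R_\tau$ indexed by $A$, with $D_\emptyset=1$. Then $D_{A\cup l}=D_A|Q_Av_l|^2$ and $(\log D_A)'=\tr(P_AB)$.

For a tempered distribution $F$ on $\mathbb R^T$, let $E_\tau F$ be its pairing with the density of $\mathcal N(0,R_\tau)$. With $\zeta=e^{\ii\pi/4}$, define
\[
\Phi(x)=\prod_j\frac{|x_j|^{\ii\beta_j}}{E|Z|^{\ii\beta_j}},\qquad
\Phi_A=D_A^{1/2}\Bigl(\prod_{j\in A}\frac{\partial_j}{\zeta\sqrt{\beta_j}}\Bigr)\Phi,\qquad
\Psi_A(\tau)=E_\tau\Phi_A .
\]
We regard $\Psi=(\Psi_A)_A$ as a vector in $\mathbb C^{2^T}$ with standard basis $(e_A)_A$. Since $\Phi$ is even in each variable, $\Psi(0)=e_\emptyset$. Since $\Phi$ is bounded and continuous off the coordinate hyperplanes, $\Psi_\emptyset(\tau)\to G$ as $\tau\to1$.

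For $\xi\in\mathbb R^T$, let $K_\xi$ be the real symmetric $2^T\times2^T$ matrix whose only non-zero entries are
\[
(K_\xi)_{A,A\cup l}=(K_\xi)_{A\cup l,A}=\sqrt{\beta_l}\,\langle\xi,v_l^A\rangle,\qquad l\notin A.
\]

\begin{lemma}\label{ode}
Let $B=\sum_q\mu_q\xi_q\xi_q^t$ be a spectral decomposition. For $0\le\tau<1$,
\[
\Psi'=\ii H\Psi,\qquad H=\frac12\sum_q\mu_qK_{\xi_q}^2 .
\]
\end{lemma}

\begin{proof}
Write $\partial_\xi=\sum_l\langle\xi,v_l\rangle\partial_l$. The definition of $\Phi_A$ gives
\[
\partial_{Q_A\xi}\Phi_A=\zeta\sum_{l\notin A}\sqrt{\beta_l}\,\langle\xi,v_l^A\rangle\Phi_{A\cup l}.
\]
Next, $P_A\xi=\sum_{j\in A}\alpha_jv_j$ with $\alpha_j=\langle\xi,v_j^{A\setminus j}\rangle/|Q_{A\setminus j}v_j|$. Let $L(x)=\sum_{j\in A}\alpha_jx_j$. Euler's relation $x_j\partial_j\Phi=\ii\beta_j\Phi$ holds in the sense of distributions, and yields
\[
L\Phi_A=\zeta\sum_{j\in A}\sqrt{\beta_j}\,\langle\xi,v_j^{A\setminus j}\rangle\Phi_{A\setminus j}.
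\]
Hence $(\partial_{Q_A\xi}+L)\Phi_A=\zeta\sum_{A'}(K_\xi)_{A,A'}\Phi_{A'}$.

Gaussian integration by parts gives $E_\tau\partial_{P_A\xi}F=E_\tau(LF)$ for every $F$. Taking $F=\Phi_A$, we get $E_\tau\partial_\xi\Phi_A=\zeta(K_\xi\Psi)_A$ for all $A$. Taking $F=\partial_\xi\Phi_A$ and using $\partial_\xi L=|P_A\xi|^2$, we get
\begin{align*}
E_\tau\partial_\xi^2\Phi_A&=E_\tau\partial_\xi(\partial_{Q_A\xi}+L)\Phi_A-|P_A\xi|^2\Psi_A\\
&=\ii(K_\xi^2\Psi)_A-|P_A\xi|^2\Psi_A .
\end{align*}
Finally, the heat equation for the Gaussian density gives $(E_\tau F)'=\frac12\sum_q\mu_qE_\tau\partial_{\xi_q}^2F$ for fixed $F$. The derivative of the factor $D_A^{1/2}$ contributes $\frac12\tr(P_AB)\Psi_A$, which cancels the terms containing $|P_A\xi_q|^2$.
\end{proof}

We record the entries of $H$. For $j,l\notin A$, let
\[
r_{jl}^A=\langle v_j^A,v_l^A\rangle,\qquad b_{jl}^A=\langle v_j^A,Bv_l^A\rangle,\qquad
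g_{jl}^A=b_{jl}^A-\tfrac12r_{jl}^A(b_{jj}^A+b_{ll}^A).
\]
For $j\ne l$ we have $v_l^{A\cup j}=(v_l^A-rv_j^A)/\sqrt{1-r^2}$, where $r=r^A_{jl}$. With $g=g^A_{jl}$, the non-zero entries are therefore
\begin{align}
H_{A,A}&=\tfrac12\sum_{l=1}^T\beta_l\,b_{ll}^{A\setminus l},\label{diag}\\
\frac{H_{A\cup j,A\cup l}}{\sqrt{\beta_j\beta_l}}&=\frac{\langle v_j^A,Bv_l^A\rangle+\langle v_l^{A\cup j},Bv_j^{A\cup l}\rangle}{2}=\frac{g}{1-r^2},\label{hop}\\
\frac{H_{A,A\cup\{j,l\}}}{\sqrt{\beta_j\beta_l}}&=\frac{\langle v_j^A,Bv_l^{A\cup j}\rangle+\langle v_l^A,Bv_j^{A\cup l}\rangle}{2}=\frac{g}{\sqrt{1-r^2}},\label{pair}
\end{align}
and their transposes. For $A=\emptyset$, the entry (\ref{diag}) is zero and (\ref{pair}) equals $\theta_{jl}$. Thus
\begin{equation}\label{first}
He_\emptyset=\sum_{j<l}a_{jl}\,e_{\{j,l\}},
\end{equation}
which has norm $\ell$ and is orthogonal to $e_\emptyset$.

As $H$ is real symmetric, the propagator $U(\tau,\tau_0)$ of the equation in Lemma \ref{ode} is unitary. Hence $\|\Psi\|=1$ and $|G|\le1$. From $\partial_{\tau_0}U(\tau,\tau_0)=-\ii U(\tau,\tau_0)H(\tau_0)$ and (\ref{first}),
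\begin{equation}\label{speed}
\|U(\tau,\tau_0)e_\emptyset-e_\emptyset\|\le\ell\,|\tau-\tau_0|.
\end{equation}
It follows that $|\Psi_\emptyset'|=|\langle\Psi-e_\emptyset,He_\emptyset\rangle|\le\ell^2\tau$. Integration proves (\ref{P1}).

\subsection{Comparison with a quadratic form in random signs}

If $\lambda>1$, then (\ref{P2}) follows from (\ref{P1}), so let $\lambda\le1$. We use the Schur test in the following form: a symmetric matrix $[\sqrt{\beta_j\beta_l}\,x_{jl}]$ has norm at most $\max_j\sum_l\beta_l|x_{jl}|$. Since $|\arcsin\rho-\rho|\le\rho^2$ and $\sum_l\beta_l\rho_{jl}^2\le\lambda$, it gives $\|a\|\le C\lambda$. Also $\|a\|\le\sqrt2\,\ell$.

Let $H_0$ have the entry $a_{jl}$ at $(A,A')$ if the symmetric difference of $A$ and $A'$ is $\{j,l\}$, and zero entries otherwise. Let $Ne_A=|A|e_A$, and call the eigenspace $N=n$ level $n$.

Two bounds follow from the Cauchy--Schwarz inequality and counting. Suppose that each set $A$ carries a symmetric matrix $F^A=[F_{jl}^A]_{j,l\notin A}$ with zero diagonal.
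\begin{enumerate}
\item[(i)] The operator on level $n$ with entries $F^A_{jl}$ at $(A\cup j,A\cup l)$ has norm at most $n\max_{|A|=n-1}\|F^A\|$.
\item[(ii)] The operator between levels $n$ and $n+2$ with entries $F^A_{jl}$ at $(A,A\cup\{j,l\})$ has norm at most $(n+2)\max_{|A|=n}\|F^A\|_F$.
\end{enumerate}

\begin{lemma}\label{error}
For every vector $\chi$, $\|(H-H_0)\chi\|\le C\gamma\lambda\|N^2\chi\|$.
\end{lemma}

\begin{proof}
Fix $A$ and put $\nu=|A|+1$. In this proof, the norm of an array $(x_{jl})$ means the norm of $[\sqrt{\beta_j\beta_l}\,x_{jl}]_{j,l\notin A}$. Let $V_A$ and $V$ have the columns $\sqrt{\beta_l}\,v_l^A$ and $\sqrt{\beta_l}\,v_l$ for $l\notin A$, and let $d_l=|v_l^A-v_l|$. We have $d_l^2\le2|P_Av_l|^2$ and $\sum_l\beta_l|P_Av_l|^2=\tr(P_A\Gamma)\le\lambda|A|$. Therefore
\begin{equation}\label{frames}
\|V_A-V\|_F^2=\sum_{l\notin A}\beta_ld_l^2\le2\lambda\nu,\qquad
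\sum_{l\notin A}\beta_l(r_{jl}^A)^2\le\|V_A\|^2\le4\lambda\nu .
\end{equation}

\emph{The entries (\ref{diag}).} The terms with $l\in A$ sum to at most $\gamma\lambda|A|$ in modulus, because $\beta_l\le\lambda$. For $l\notin A$, write $b_{ll}^A=\langle Q_Av_l,BQ_Av_l\rangle+|P_Av_l|^2b_{ll}^A$. The weighted sum of the second parts is at most $\gamma\lambda|A|$ in modulus. As $\tr(B\Gamma)=0$, the weighted sum of the first parts is
\[
\tr\{(Q_ABQ_A-B)\Gamma\}=-\tr\{(P_AB+Q_ABP_A)\Gamma\},
\]
which is at most $2\gamma\lambda|A|$ in modulus. Hence $|H_{A,A}|\le2\gamma\lambda|A|$.

\emph{The entries (\ref{hop}).} The array $g^A$ has zero diagonal and norm at most $2\gamma\|V_A\|^2$. The middle expression in (\ref{hop}) shows that $|g|/(1-r^2)\le\gamma$. Thus $g/(1-r^2)$ differs from $g$ by at most $\gamma r^2$. By (\ref{frames}) and the Schur test, the array (\ref{hop}) has norm at most $C\gamma\lambda\nu$. The corresponding entries of $H_0$ form a submatrix of $a$, of norm at most $C\lambda$.

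\emph{The entries (\ref{pair}).} Denote the right-hand side of (\ref{pair}) by $h^A_{jl}$, so that $h_{jl}^\emptyset=\theta_{jl}$. We claim that
\begin{equation}\label{pointwise}
|h_{jl}^A-h_{jl}^\emptyset|\le C\bigl\{|b_{jl}^A-b_{jl}^\emptyset|+\gamma|r_{jl}^A-r_{jl}^\emptyset|+\gamma(|r_{jl}^A|+|r_{jl}^\emptyset|)(d_j+d_l)\bigr\}.
\end{equation}
If $|r^A_{jl}|$ and $|r^\emptyset_{jl}|$ are both at most $1/2$, this follows from $b_{jj}^\emptyset=0$, $|b_{jj}^A|\le2\gamma d_j$ and $|g|\le\gamma$. Otherwise put $x=v_j^A$, $y=v_l^A$ and $F(z)=\langle z,Bz\rangle/|z|$. Direct calculation gives
\[
h^A_{jl}=\tfrac14\bigl\{|x-y|F(x+y)-|x+y|F(x-y)\bigr\}.
\]
The function $F$ is $3\gamma$-Lipschitz. So the left-hand side of (\ref{pointwise}) is at most $C\gamma(d_j+d_l)$, which proves the claim in this case too.

The weighted arrays $r^A$ and $b^A$ are $V_A^tV_A$ and $V_A^tBV_A$. By (\ref{frames}), $\|r^A-r^\emptyset\|_F\le C\lambda\nu$ and $\|b^A-b^\emptyset\|_F\le C\gamma\lambda\nu$. The last term in (\ref{pointwise}) has Frobenius norm at most $C\gamma\lambda\nu$, again by (\ref{frames}). Hence $\|h^A-h^\emptyset\|_F\le C\gamma\lambda\nu$.

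By (i) and (ii), the restriction of $H-H_0$ to level $n$ has norm at most $C\gamma\lambda(n+1)^2$. It maps into levels $n-2$, $n$ and $n+2$, and it vanishes on level $0$ by (\ref{first}). The lemma follows.
\end{proof}

\begin{lemma}\label{model}
Let $\chi(\tau)=e^{\ii\tau H_0}e_\emptyset$. For $0\le\tau\le1$,
\[
\|N^2\chi(\tau)\|\le C\tau\ell(1+\ell)^6,\qquad|\chi_\emptyset(1)-e^{-\ell^2/2}|\le C\lambda\ell^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathsf d_je_A=e_{A\setminus j}$ if $j\in A$, and $\mathsf d_je_A=0$ otherwise. Then $\sum_j\mathsf d_j^*\mathsf d_j=N$, and $\mathsf d_j$ commutes with $\mathsf d_l^*$ for $j\ne l$. For a unit vector $\eta$ at level $n-2$,
\[
\sum_j\Bigl\|\sum_la_{jl}\mathsf d_l^*\eta\Bigr\|^2\le\tr(a^2)+\sum_{j,l}(a^2)_{jl}\langle\mathsf d_j\eta,\mathsf d_l\eta\rangle\le2\ell^2+\|a\|^2n .
\]
The part of $H_0$ that lowers the level is $\frac12\sum_{j,l}a_{jl}\mathsf d_l\mathsf d_j$. By the last display and the Cauchy--Schwarz inequality, its norm on level $n$ is at most $\ell\sqrt n+\|a\|n$.

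Let $\chi_{(n)}$ be the component of $\chi$ at level $n$, and let $J=\sum_n(n+1)^6\|\chi_{(n)}\|^2$. Only the parts of $H_0$ that change the level contribute to $J'$. As $\|a\|\le C$ and $\|\chi\|=1$,
\begin{align*}
J'&\le C\sum_n(n+1)^5\{\ell\sqrt{n+1}+n+1\}\|\chi_{(n)}\|\|\chi_{(n+2)}\|\\
&\le C\sum_n\{\ell(n+1)^{11/2}+(n+1)^6\}\|\chi_{(n)}\|^2\le C(\ell^{12}+J).
\end{align*}
Hence $J\le C(1+\ell)^{12}$. By (i) and (ii), $\|N^2\chi'\|=\|N^2H_0\chi\|\le C\ell J^{1/2}$. Since $N\chi(0)=0$, the first assertion follows.

For the second, identify $e_A$ with $\prod_{j\in A}z_j$, where the $z_j$ are independent uniform signs. Then $H_0$ is multiplication by $q=\sum_{j<l}a_{jl}z_jz_l$, and $\chi_\emptyset(\tau)=Ee^{\ii\tau q}$. We follow the method of \citet{tikhomirov1980}. Put $x=az$, so that $q=\frac12\sum_jz_jx_j$. Changing the sign of $z_j$ replaces $q$ by $q-2z_jx_j$, whence
\[
\chi_\emptyset'=\frac\ii4\sum_jE\bigl[z_jx_j(1-e^{-2\ii\tau z_jx_j})e^{\ii\tau q}\bigr]
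=-\frac\tau2E\bigl[|x|^2e^{\ii\tau q}\bigr]+\mathcal O\Bigl(\sum_jE|x_j|^3\Bigr).
\]
Khinchine's inequality bounds the last sum by $C\|a\|\ell^2$. Moreover, $E|x|^2=2\ell^2$, $\var|x|^2\le2\|a^2\|_F^2\le4\|a\|^2\ell^2$ and $E|e^{\ii\tau q}-1|^2\le\ell^2$. Thus $|\chi_\emptyset'+\tau\ell^2\chi_\emptyset|\le C\lambda\ell^2$, and integration completes the proof.
\end{proof}

By Duhamel's formula, for $\tau_1<1$,
\[
\Psi_\emptyset(\tau_1)-\chi_\emptyset(\tau_1)=\ii\int_0^{\tau_1}\bigl\langle(H-H_0)\chi(\tau),\,U(\tau,\tau_1)e_\emptyset-e_\emptyset\bigr\rangle\,d\tau .
\]
The vector $e_\emptyset$ could be subtracted because $H-H_0$ is symmetric and annihilates it. By (\ref{speed}) and Lemmas \ref{error} and \ref{model}, the integrand has modulus at most
\[
C\gamma\lambda\cdot\tau\ell(1+\ell)^6\cdot(1-\tau)\ell=2C\lambda\ell^2(1+\ell)^6 .
\]
Both singularities of $\gamma$ have cancelled, which is why $R$ need not be invertible. Letting $\tau_1\to1$ and using the second assertion of Lemma \ref{model} proves (\ref{P2}), and hence Proposition \ref{prop}. \qed

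\subsection{Averaged frequencies and proof of Theorem \ref{thm1}}

Let $u_j$ be uniform on the unit sphere of $\mathbb R^{m_j}$, independently of each other and of the data. Then
\begin{equation}\label{project}
\log\langle u_j,\bm Y_j\rangle^2=\log|\bm Y_j|^2+\log U_j=\log(u_j^t\bm\Omega_{j,j}u_j)+\log X_j^2 .
\end{equation}
By rotation invariance, the $U_j$ are independent of each other and of the data, and their laws depend only on $m_j$. Given $u=(u_1,\dots,u_T)$, the vector $X$ is Gaussian with a correlation matrix $[\rho_{jl}(u)]$. Define
\begin{gather*}
\xi_j=\log(u_j^t\bm\Omega_{j,j}u_j)-E\log(u_j^t\bm\Omega_{j,j}u_j),\\
V=\sum_jw_j\xi_j,\qquad W=4\sum_{j<l}w_jw_l\arcsin^2\rho_{jl}(u).
\end{gather*}
By conjugation it suffices to consider $t>0$. Let $G_u$ be the ratio in Proposition \ref{prop} for this $X$ and $\beta_j=2tw_j$, so that $\ell^2=t^2W$.

Form the centred weighted sums in (\ref{project}), take characteristic functions, and divide by the same identity for $\bm\Omega=\mathbb I$, whose two sides do not vanish. Likewise, take variances and subtract the identity for $\bm\Omega=\mathbb I$. This gives
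\begin{equation}\label{reduce}
\frac{\varphi(t)}{\varphi_0(t)}=E\bigl[e^{\ii tV}G_u\bigr],\qquad\Delta=\var V+EW .
\end{equation}
Here we used the known formula $\cov(\log X_j^2,\log X_l^2\mid u)=2\arcsin^2\rho_{jl}(u)$, which also follows from (\ref{P2}) as $\beta\to0$. In particular $\Delta\ge0$. By (\ref{P1}),
\[
|\varphi(t)/\varphi_0(t)-1|\le|Ee^{\ii tV}-1|+E|G_u-1|\le\tfrac12t^2(\var V+EW),
\]
which is (\ref{newman}). If $\bm\Omega$ is random, we condition on $(u,\bm\Omega)$ in place of $u$, and the argument is unchanged.

It remains to bound $\varphi_0$. Let $\pi_n^{(m)}=(n+m/2)^{-2}/\psi_1(m/2)$ for $n\ge0$. These are decreasing probability sequences, and $\pi_n^{(m)}/\pi_n^{(1)}$ is non-decreasing in $n$. Hence $\pi^{(1)}$ majorizes $\pi^{(m)}$, and for $x\ge0$,
\[
\sum_n\log(1+x\pi_n^{(m)})\ge\sum_n\log(1+x\pi_n^{(1)})=\log\cosh\sqrt{2x}.
\]
The right-hand side is concave and vanishes at zero, so it is subadditive. The product formula for the Gamma function gives $|\varphi_0(t)|^{-2}=\prod_{j,n}\{1+t^2w_j^2/(n+m_j/2)^2\}$. Taking $x=t^2w_j^2\psi_1(m_j/2)$ and summing over $j$, we obtain
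\begin{equation}\label{decay}
|\varphi_0(t)|\le\{\cosh(\sqrt2\,s_0t)\}^{-1/2}\le\sqrt2\,e^{-s_0|t|/\sqrt2}.
\end{equation}
By Fourier inversion, the distribution functions differ by at most $(2\pi)^{-1}\int|\varphi-\varphi_0|\,|t|^{-1}dt$, and the densities by at most $(2\pi)^{-1}\int|\varphi-\varphi_0|\,dt$. Inserting (\ref{newman}) and (\ref{decay}) yields (\ref{upper}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Constants may now depend on $m$. Let $\lambda_u=\|[\sqrt{w_jw_l}\,\rho_{jl}(u)]\|$, $\bar\lambda=E\lambda_u$ and $w_*=\max_jw_j$. The number $\lambda_u$ is also the norm of the weighted sum of the rank one projections onto the $X_j$. Hence $w_*\le\lambda_u\le\Lambda$. Bounding by the Frobenius norm gives $\lambda_u^2\le\sum_jw_j^2+W/2$, so $\bar\lambda\le Cs$. We show that
\begin{equation}\label{third}
\bigl|\varphi(t)/\varphi_0(t)-e^{-t^2\Delta/2}\bigr|\le C|t|^3\bar\lambda\,\Delta\,(1+t^2\Delta)^3 .
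\end{equation}
By (\ref{newman}), we may assume $0<t\le1/\bar\lambda$.

Deleting the indices $j,l$ decreases $\lambda_u$ by at most $2w_*$ and makes it independent of $\rho_{jl}(u)$. Therefore $E(\lambda_uW)\le3\bar\lambda\Delta$. The terms of $W$ that involve $j$ sum to at most $\pi^2w_*\lambda_u$, and these sums add up to $2W$. The Efron--Stein inequality thus gives
\[
\var W\le2\pi^2w_*E(\lambda_uW)\le C\bar\lambda^2\Delta .
\]
On the event $t^2W\le1+t^2\Delta$ we apply (\ref{P2}), with $\lambda=2t\lambda_u$. The complement has probability at most $t^4\var W\le Ct^3\bar\lambda\Delta$, and there we use $|G_u|\le1$. So $G_u$ in (\ref{reduce}) can be replaced by $e^{-t^2W/2}$, within the error allowed in (\ref{third}). A Taylor expansion at $EW$ gives
\begin{align*}
\bigl|Ee^{\ii tV-t^2W/2}-e^{-t^2EW/2}Ee^{\ii tV}\bigr|
&\le t^2\bigl|E[(e^{\ii tV}-1)(W-EW)]\bigr|+t^4\var W\\
&\le Ct^3\bar\lambda\Delta .
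\end{align*}

Next, $E|\xi_j|^3\le CE\xi_j^2$. To see this, scale $\bm\Omega_{j,j}$ to have largest eigenvalue one. If its smallest eigenvalue is at least $1/2$, then $|\xi_j|\le\log2$. Otherwise $u_j^t\bm\Omega_{j,j}u_j$ is at least $0.9$ on one spherical cap of fixed size and at most $0.6$ on another, so $E\xi_j^2\ge c$. At the same time $E|\xi_j|^3\le C$, since the quadratic form lies between the square of one coordinate of $u_j$ and one. The $\xi_j$ are independent, so replacing them one at a time by normal variables gives
\[
\bigl|Ee^{\ii tV}-e^{-t^2\var V/2}\bigr|\le Ct^3\sum_jw_j^3E|\xi_j|^3\le Ct^3w_*\var V .
\]
Together with (\ref{reduce}), this proves (\ref{third}).

Fourier inversion with (\ref{decay}), (\ref{third}) and $\bar\lambda\le\Lambda$ gives (\ref{corrected}). The classical Berry--Esseen theorem gives $d_K(S_0/s_0,Z)\le Cw_*/s_0$. Convolution does not increase $d_K$, so (\ref{be}) follows from (\ref{corrected}).

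For (\ref{lower}), let $K\ge1$ and $h(x)=\exp\{-x^2/(2K^2s^2)\}$. Then $h(x)=Ee^{\ii tx}$ for $t\sim\mathcal N(0,K^{-2}s^{-2})$. By (\ref{third}), $\bar\lambda\le Cs$, $\Delta\le s^2$ and $|\varphi_0(t)-1|\le t^2s^2/2$,
\[
\bigl|\varphi_0(t)-\varphi(t)-t^2\Delta/2\bigr|\le C\Delta\{|t|^3s(1+t^2s^2)^3+t^4s^2\}.
\]
Averaging over $t$ gives
\[
Eh(S_0)-Eh(S)\ge\frac{\Delta}{s^2}\Bigl(\frac1{2K^2}-\frac C{K^3}\Bigr).
\]
The left-hand side is at most $2d_K(S,S_0)$, because $h$ has total variation $2$. Since $\Delta/s^2=\delta/(1+\delta)$, a large enough $K$ proves (\ref{lower}). \qed

\section{Application}

The first consequence is a normal approximation at the rate for independent summands, under a condition on one operator norm.

\begin{corollary}\label{cor1}
Let the spectral components be Gaussian, let (B1) and (B2) hold, and let $\|\sum_j\Pi_j\|\le\kappa$. Then, with $C$ depending only on $m$,
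\[
d_K(S/s,Z)\le C\kappa^5\,\frac{\max_jw_j}{(\sum_jw_j^2)^{1/2}} .
\]
\end{corollary}

\begin{proof}
We have $\kappa\ge1$, $\Lambda\le\kappa w_*$ and $\sum_l\rho_{jl}(u)^2\le\kappa$. The last bound gives $W\le C\kappa\sum_jw_j^2$. Also $\var V\le C\sum_jw_j^2$. Hence $\delta\le C\kappa$, and (\ref{be}) applies.
\end{proof}

For equal weights the rate is $T^{-1/2}$. It cannot be improved even for white noise, since $\log\chi^2_m$ is skewed. For $m=1$, the condition bounds the largest eigenvalue of the correlation matrix. It requires neither summable correlations nor a lower bound on the eigenvalues.

Now let $y_1,\dots,y_k$ be stationary, with covariance matrix $\bm\Sigma=[\sigma_{|i-j|}]$ and spectral density $f(x)=\sum_h\sigma_{|h|}e^{\ii hx}$. Let $\bm\Omega=\bm D\bm\Sigma\bm D$, where $\bm D$ is the orthogonal DCT I matrix. Suppose that $0<\epsilon\le f\le M$. The eigenvalues of $\bm\Omega$ then lie in $[\epsilon,M]$. For a linear combination $c^tY$ of the spectral components, the squared norms of its projections $\Pi_j(c^tY)$ sum to at most $|\bm\Omega c|^2/\epsilon\le(M/\epsilon)\,c^t\bm\Omega c$. So Corollary \ref{cor1} holds with $\kappa=M/\epsilon$, whether or not $f$ is continuous.

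With $w_j=1/T$, the statistic $S$ is the centred estimator of the logarithm of the innovation variance. Its white noise law can be far more accurate than a normal law.

\begin{corollary}\label{cor2}
In this setting, let $w_j=1/T$ and $r_k=k^{-1}\sum_{h=1}^{k-1}h\sigma_h^2$. Then, with $C$ depending only on $m$, $\epsilon$ and $M$,
\[
d_K(S,S_0)\le Cr_k,\qquad d_K(S,S_0+\sqrt\Delta\,Z)\le Ck^{-1/2}r_k .
\]
\end{corollary}

\begin{proof}
Let $\bm\Omega_0$ be any diagonal matrix whose diagonal is constant on bins. We have $|\rho_{jl}(u)|\le\|\bm\Omega_{j,l}\|_F/\epsilon$ and $E\xi_j^2\le\|(\bm\Omega-\bm\Omega_0)_{j,j}\|_F^2/\epsilon^2$. By (\ref{reduce}), $\delta\le C\|\bm\Omega-\bm\Omega_0\|_F^2/k$.

Put $n=k-1$ and $\tilde\sigma_h=\sigma_{\min(h,2n-h)}$. Restrict the circulant of order $2n$ with first row $(\tilde\sigma_h)$ to even sequences. The resulting matrix $\bm C$ is diagonalized by $\bm D$. Its entries are $\iota_i\iota_j(\sigma_{|i-j|}+\tilde\sigma_{i+j})$ for $0\le i,j\le n$, where $\iota_0=\iota_n=2^{-1/2}$ and $\iota_i=1$ otherwise. Counting entries gives $\|\bm\Sigma-\bm C\|_F^2\le Ckr_k$.

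The eigenvalues of $\bm C$ are $f_i=\sum_{h=0}^{2n-1}\tilde\sigma_he^{\ii\pi hi/n}$ for $0\le i\le n$. By Parseval's identity,
\[
\sum_i(f_{i+1}-f_i)^2\le Cn^{-1}\sum_{h\le n}h^2\sigma_h^2\le Ckr_k .
\]
Let $\bm\Omega_0$ equal, on each bin, the first $f_i$ of that bin. Then $\|\bm\Omega-\bm\Omega_0\|_F^2\le Ckr_k$, so $\delta\le Cr_k\le C$. As $\Lambda/s_0\le Ck^{-1/2}$, the claims follow from (\ref{upper}) and (\ref{corrected}).
\end{proof}

Since $\sum_h\sigma_h^2<\infty$, we always have $r_k\to0$. If $f$ is $\alpha$-H\"older continuous, then $\sum_{h\ge n}\sigma_h^2=\mathcal O(n^{-2\alpha})$. Hence $r_k$ is $\mathcal O(k^{-2\alpha})$ for $\alpha<1/2$, $\mathcal O(k^{-1}\log k)$ for $\alpha=1/2$, and $\mathcal O(k^{-1})$ for $\alpha>1/2$. In the last case, the corrected approximation has error $\mathcal O(k^{-3/2})$.

\section{Discussion}

For non-negative weights and bounded bin sizes, the covariance of the log-average periodogram determines the order of the error in the white noise approximation. In particular, the results cover the singular covariance matrices that \citet{kk2023} left aside.

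The sign condition (B2) cannot be dropped. Let $m=1$, let $Y_1,Y_2$ be independent standard normal variables, let $Y_3=(Y_1-Y_2)/\sqrt2$, and take the weights $(1,-1,\eta)$ with small $\eta>0$. Then $\Delta=0$, and the excess variance computed with the absolute weights is of order $\eta$. The variable $L=\log(Y_1^2/Y_2^2)$ is symmetric, has a bounded density, and is independent of $Y_1^2+Y_2^2\ge Y_3^2$. Hence $P(S_0\le0)=1/2+\mathcal O(\eta)$ and $P(L\le0<S)=\mathcal O(\eta)$. On the other hand, consider the event
\[
Y_1Y_2>0,\qquad Y_1^2+Y_2^2\le1,\qquad 0<L\le\eta\log(1/\eta).
\]
It has probability at least $c\eta\log(1/\eta)$. On it $|Y_3|\le L$, so $S<0$ for small $\eta$. Thus $d_K(S,S_0)\ge c\eta\log(1/\eta)$, and (\ref{upper}) fails with either definition of $\delta$. Estimators with weights of both signs, such as higher cepstral coefficients and regression estimators of the memory parameter, are therefore not covered by our theorems.

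All statements concern the centred statistic and the true value of $\Delta$. The bias, and the error from estimating $\Delta$, have to be treated separately. We do not know whether the constants in Theorem \ref{thm2} can be chosen independently of $m$, or whether (\ref{be}) holds with $C\Lambda/s$ on the right-hand side for unbounded $\delta$.

\end{document}
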